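# Causal soundness of searching over maximal ancestral graphs with restricted head size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based learning of maximal ancestral graphs (MAGs) can be made more tractable by allowing only heads of size at most $k$ (Hu and Evans, 2024). We ask what the selected graph says about causation when the truth violates this restriction. For every $k\ge2$ we construct a MAG for which, in the large-sample limit, every best-scoring graph of the restricted class has an invariant arrowhead where the true equivalence class has an invariant tail. Restricting district size fails in the same way. We then show that such errors can be excluded by inspecting the selected graph. If its districts have at most $m$ vertices and $\binom{m}{\lfloor m/2\rfloor}\le k$, then it is Markov equivalent to a supergraph of the true causal diagram, so its invariant arrowheads and identification formulas are correct. This follows from a completion theorem in which the central binomial coefficient is best possible. For $k=2,3$ the condition on districts is exact. We also give a second condition, linear in $k$, that is asymptotically within a factor of two of optimal.

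## 1 Introduction

MAGs (Richardson and Spirtes, 2002) represent the conditional independences of causal systems with hidden confounders. Scoring a general MAG is expensive, so score-based methods often search a subclass. Chen et al. (2021) and Rantanen et al. (2021) bound the size of districts. Hu and Evans (2024) bound the size of heads, which allows their entropy score to be computed in polynomial time.

An analyst rarely knows whether the true graph obeys such a bound. If it does not, a consistent score selects an $\mathcal I$-map: a graph whose independences are all true, but which may miss some. Hu and Evans show that $\mathcal I$-maps with smaller heads always exist. They warn that the resulting partial ancestral graph (PAG) may carry extra invariant marks without a causal interpretation. This suggests two questions. Can the restriction make the output *contradict* causal facts that are identifiable from the distribution? And can one tell from the output alone that it is safe to use?

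We call an $\mathcal I$-map *sound* if it is Markov equivalent to a graph that contains the true causal diagram as a subgraph. A sound output may have spurious edges, but its invariant arrowheads, adjustment sets and identification formulas are correct. Write
$$s(m)=\binom{m}{\lfloor m/2\rfloor},\qquad\text{so that } s(1),s(2),\ldots=1,2,3,6,10,\ldots$$
Our results are as follows.

1. For every $k\ge2$ there is a true MAG for which **every** optimum with head size at most $k$ denies a causal edge of the true PAG. The same holds for district size (Theorem 3.4).
2. Given any $\mathcal I$-map with districts of size at most $m$, we can add directed edges to the true diagram until its heads have size at most $s(m)$, without losing any independence of the $\mathcal I$-map. The bound $s(m)$ is attained for every $m$ (Theorem 4.5).
3. An optimum with head size at most $k$ is sound if its largest district has size $m$ with $s(m)\le k$. It is also sound if each strongly connected group of districts has at most $(k+1)/2$ vertices (Theorem 5.1). A district with $k+1$ vertices can already destroy soundness (Example 3.1).

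For $k=1$ the search is over directed acyclic graphs (DAGs), and the condition in the third result always holds. So raising $k$ from one to two can turn correct causal conclusions into false ones.

### 1.1 Past work on misspecified score-based search

Earlier guarantees concern DAG searches. Chickering and Meek (2002) show that greedy equivalence search finds an inclusion-optimal DAG even when there are hidden variables. Ogarrio et al. (2016) use the fact that its skeleton contains the true skeleton. Ramsey et al. (2025) report good empirical accuracy for the heuristic that simply returns the PAG of a learned DAG.

The closest work is Claassen and Heskes (2012, Lemma 5). They state that absent causal relations can be read from the PAG of a parameter-optimal DAG, and their proof sketch asserts that such a DAG arises, up to equivalence, by adding edges to the true MAG. The case $k=1$ of Theorem 5.1 is a version of their statement. Our contribution concerns $k\ge2$, where the corresponding statement turns out to be false and we know of no earlier guarantee. Bernstein et al. (2020) study minimal $\mathcal I$-maps among MAGs, but with no restriction on heads or districts.

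The operation we use, adding a directed edge between two vertices of a head, comes from the proof of Proposition 5.1 of Hu and Evans (2024). The new issue is how far it can be applied while keeping a prescribed set of independences. None of our results assumes a version of Meek's conjecture.

Section 2 gives definitions and the facts we cite. Section 3 constructs the counterexamples. Section 4 proves the completion theorem, which Section 5 turns into conditions for soundness. Section 6 lists what remains open.

## 2 Preliminary

An *acyclic directed mixed graph* (ADMG) $\mathcal G$ on a finite set $V$ has directed and bidirected edges and no directed cycle. A pair of vertices may be joined by both kinds of edge. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants, and each vertex counts as its own ancestor and descendant. A set $A$ is *$\mathcal G$-ancestral* if $\mathrm{an}_{\mathcal G}(A)=A$. The *districts* are the connected components of the bidirected part, and $\mathcal G_A$ is the subgraph induced by $A$.

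### 2.1 Separation criterion

Let $\mathcal I(\mathcal G)$ be the set of m-separation statements $X\perp Y\mid Z$ that hold in $\mathcal G$. In the *augmented graph* $\mathcal G^a$, two vertices are adjacent if both belong to $D\cup\mathrm{pa}(D)$ for some district $D$. Richardson (2003) shows that

$$X\perp Y\mid Z\ \text{ in }\mathcal G\iff Z\text{ separates }X\text{ from }Y\text{ in }(\mathcal G_{\mathrm{an}(X\cup Y\cup Z)})^a.\tag{1}$$

In particular, a separation survives when we add to $Z$ an ancestor of $X\cup Y\cup Z$ that lies outside $X\cup Y$.

**Lemma 2.1.** *Let $\mathcal M,\mathcal G$ be ADMGs on $V$. Suppose $\mathcal I(\mathcal G)$ contains every statement $X\perp Y\mid Z$ of $\mathcal I(\mathcal M)$ for which $X\cup Y\cup Z$ is $\mathcal M$-ancestral. Then $\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal G)$.*

*Proof.* Take any $X\perp Y\mid Z$ in $\mathcal I(\mathcal M)$ and put $A=\mathrm{an}_{\mathcal M}(X\cup Y\cup Z)$. Let $X'$ be the union of the components of $(\mathcal M_A)^a-Z$ that meet $X$, and let $Y'=A\setminus(X'\cup Z)$. By (1), $X'\perp Y'\mid Z$ holds in $\mathcal M$, and hence in $\mathcal G$. The claim follows because $X\subseteq X'$ and $Y\subseteq Y'$. ∎

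### 2.2 MAGs and heads

An ADMG is *ancestral* if no bidirected edge joins a vertex to one of its ancestors. It is a *MAG* if, in addition, every nonadjacent pair can be m-separated. Graphs with the same m-separations are *Markov equivalent*. An edge mark of a MAG is *invariant* if all equivalent MAGs share it, and the PAG displays the invariant marks.

A *head* is a nonempty set $H$ that lies in one district of $\mathcal G_{\mathrm{an}(H)}$ and in which no vertex is an ancestor of another. If $D$ is that district, the *tail* of $H$ is $(D\setminus H)\cup\mathrm{pa}(D)$. The *parametrizing set* $\mathcal S(\mathcal G)$ consists of all unions of a head with a subset of its tail. The *head size* of a graph is the size of its largest head.

We use the following known facts.

* **(F1)** Every ADMG $\mathcal G$ is Markov equivalent to a MAG $\mathrm{mag}(\mathcal G)$ with the same ancestral relations (Richardson and Spirtes, 2002) and the same heads (Hu and Evans, 2020). Its bidirected edges are the heads of size two, so each of its districts lies within a district of $\mathcal G$.
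* **(F2)** The latent projection $\mathcal G(W)$ is an ADMG on $W$ with the same m-separations and ancestral relations within $W$ as $\mathcal G$. It has $u\leftrightarrow v$ exactly when $\mathcal G$ has a collider-free path with arrowheads at $u$ and $v$ and all other vertices outside $W$ (see Richardson et al., 2023).
* **(F3)** If MAGs satisfy $\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal M')$, then the skeleton and parametrizing set of $\mathcal M'$ are contained in those of $\mathcal M$. Both containments are strict unless the MAGs are equivalent (Hu and Evans, 2024, Theorem 2.1, Proposition 2.2 and Lemma 3.2).
* **(F4)** Every MAG is equivalent to a MAG that retains all its directed edges and has only invariant bidirected edges (Zhang and Spirtes, 2005).
* **(F5)** An ancestral graph is a MAG unless two nonadjacent vertices are joined by an *inducing path*, that is, a path whose nonendpoints are all colliders and ancestors of an endpoint (Richardson and Spirtes, 2002). Such a path has at least two nonendpoints, all in one district.

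Equivalent MAGs have the same skeleton and unshielded colliders. Hence, if $(a,b,c)$ is an unshielded noncollider and the edge between $a$ and $b$ has an invariant arrowhead at $b$, then $b\to c$ is invariant. This is the usual rule $\mathcal R1$.

### 2.3 $\mathcal I$-maps with restricted head size

We say that $\mathcal M$ is an *$\mathcal I$-map* of $\mathcal G$ if $\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal G)$.

**Definition 2.1.** A MAG $\mathcal M$ is *$k$-minimal* for $\mathcal G$ if it is an $\mathcal I$-map of $\mathcal G$ with head size at most $k$, and no MAG $\mathcal M'$ with head size at most $k$ satisfies $\mathcal I(\mathcal M)\subsetneq\mathcal I(\mathcal M')\subseteq\mathcal I(\mathcal G)$.

Suppose the distribution is Markov and faithful to $\mathcal G$. In the large-sample limit, an optimum of a consistent score over the restricted class is an $\mathcal I$-map of least dimension in that class. Here *dimension* means either the number of edges (Gaussian models, up to an additive constant) or $|\mathcal S(\mathcal M)|$ (binary models). In both cases (F3) shows that every optimum is $k$-minimal.

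**Definition 2.2.** A MAG $\mathcal M$ is *sound* for an ADMG $\mathcal G$ if it is Markov equivalent to an ADMG on the same vertices that has $\mathcal G$ as a subgraph.

**Proposition 2.2.** *Let $\mathcal M$ be sound for the causal diagram $\mathcal G$.*

*(i) If an edge of $\mathcal M$ between $u$ and $v$ has an invariant arrowhead at $u$, then $u\notin\mathrm{an}_{\mathcal G}(v)$.*

*(ii) A formula for an interventional distribution that is valid for all diagrams Markov equivalent to $\mathcal M$ is valid for $\mathcal G$.*

*Proof.* Let $\mathcal G'\supseteq\mathcal G$ be equivalent to $\mathcal M$. The arrowhead in (i) occurs in $\mathrm{mag}(\mathcal G')$, so $u$ is not an ancestor of $v$ in $\mathcal G'$, and hence not in $\mathcal G$. For (ii), a structural equation may ignore some of its arguments, so every causal model compatible with $\mathcal G$ is compatible with $\mathcal G'$. ∎

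Part (ii) covers the adjustment sets of Perković et al. (2018) and the formulas of Jaber et al. (2019), computed from the PAG of $\mathcal M$. Soundness does not say that every directed edge of that PAG is a true causal relation, since the edge may be spurious.

We will also need to replace the initial part of a graph. Let $W$ be an ancestral union of districts of an ADMG $\mathcal M$, and let $\mathcal N$ be an ADMG on $W$. We write $\mathcal M[\mathcal N]$ for the ADMG obtained from $\mathcal M$ by replacing $\mathcal M_W$ with $\mathcal N$.

**Lemma 2.3.**

*(i) If $\mathcal I(\mathcal M)\cup\mathcal I(\mathcal N)\subseteq\mathcal I(\mathcal G)$, then $\mathcal I(\mathcal M[\mathcal N])\subseteq\mathcal I(\mathcal G)$.*

*(ii) If $\mathcal I(\mathcal M_W)\subseteq\mathcal I(\mathcal N)$, then $\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal M[\mathcal N])$.*

*(iii) Every head of $\mathcal M[\mathcal N]$ is a head of $\mathcal N$ or of $\mathcal M$.*

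*Proof.* Some distribution has independence model exactly $\mathcal I(\mathcal G)$ (Richardson and Spirtes, 2002), and the ordered local Markov property implies the global one (Richardson, 2003). So for (i) it suffices to check the local statements of $\mathcal M[\mathcal N]$, for a topological order that starts with $W$.

Such a statement concerns the last vertex $v$ of an ancestral set $A$. It separates $v$ from the rest of $A$ given $(D\cup\mathrm{pa}(D))\setminus\{v\}$, where $D$ is the district of $v$ within $A$. If $v\in W$, the statement is in $\mathcal I(\mathcal N)$. Otherwise $A\cup W$ is $\mathcal M$-ancestral, and in $\mathcal M_{A\cup W}$ the vertex $v$ is childless and has the same district $D$, with the same parents. The statement is then in $\mathcal I(\mathcal M)$.

For (ii), note that $\mathcal I(\mathcal M_W)\subseteq\mathcal I(\mathcal N)\subseteq\mathcal I(\mathcal M[\mathcal N])$. Apply (i) with $\mathcal G=\mathcal M[\mathcal N]$ to the replacement that puts $\mathcal M_W$ back.

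For (iii), each district lies inside or outside $W$. The set $W$ stays ancestral, and the edges and ancestral relations among vertices outside $W$ are unchanged. ∎

## 3 Unsound optima

We start with a small example.

**Example 3.1.** Fix $k\ge2$, and let $\mathcal G$ be the MAG with edges
$$p_i\to a_i\leftrightarrow c\quad(1\le i\le k-1),\qquad c\leftrightarrow b\leftarrow z\to y .$$
Every edge mark at $a_1,\dots,a_{k-1},b,c$ belongs to an unshielded collider. So these $k+1$ vertices are childless and form a head in every equivalent MAG.

Reverse $z\to y$, which preserves the equivalence class, and then add $a_1\to y$. The result $\mathcal M$ is an ancestral $\mathcal I$-map of $\mathcal G$. It is a MAG by (F5), because $c$ is childless. Its head size is at most $k$, because $a_1$ is now an ancestor of $b$. It has just one more edge than $\mathcal G$, so by (F3) it has the fewest edges possible in the restricted class, and it is $k$-minimal.

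Rule $\mathcal R1$ makes $a_1\to y\to z$ invariant in $\mathcal M$, whereas $z\to y$ in $\mathcal G$. Thus $\mathcal M$ is unsound. Its largest district has $k+1$ vertices.

In this example the true PAG leaves the edge between $y$ and $z$ unoriented, and adding $a_1\to b$ to $\mathcal G$ would have given an equally sparse, sound answer. The next construction removes both weaknesses.

### 3.1 Guarded graphs

Take a DAG on a set $E$, a disjoint set $B$, and some directed edges from $B$ to $E$. Let $R(b)$ be the set of descendants of $b\in B$ in $E$. We require that:

* each $R(b)$ is a proper subset of $E$;
* each $e\in E$ has a parent in $B$;
* for each edge $e\to e'$ within $E$, some $b\in B$ is a parent of $e$ but not of $e'$.

The *guarded graph* $\mathcal G$ is built from these data as follows. Join all pairs in $B$ by bidirected edges. For each pair $\gamma=(b,e)$ with $e\in E\setminus R(b)$, add two vertices $x_\gamma,y_\gamma$ and the edges
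$$e\to x_\gamma\leftrightarrow y_\gamma\to b .$$
Call the vertices and edges introduced so far the *core*. Let $n_0$ be the number of core vertices, and put $q=2^{n_0}$. Finally, give each $y_\gamma$ a set $P_\gamma$ of $q$ new parents that have no other edges, and let $P=\bigcup_\gamma P_\gamma$.

The many parents of $y_\gamma$ make it expensive for an $\mathcal I$-map to treat $y_\gamma$ as an ancestor of $x_\gamma$.

**Lemma 3.1.** *The graph $\mathcal G$ is a MAG, and all its directed core edges are invariant.*

*Proof.* No vertex of $B$ is an ancestor of another. The vertex $x_\gamma$ is childless, and it is not a descendant of $y_\gamma$ because $e\notin R(b)$. So $\mathcal G$ is ancestral.

Consider an inducing path as in (F5). Its nonendpoints cannot be $x_\gamma$ and $y_\gamma$, because $x_\gamma$ is childless. If they lie in $B$, then each endpoint is in $B$ or is some $y_\gamma$. No such vertex has a proper ancestor in $B$. Hence $\mathcal G$ is a MAG.

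The unshielded collider $p\to y_\gamma\leftrightarrow x_\gamma$, with $p\in P_\gamma$, and rule $\mathcal R1$ make $y_\gamma\to b$ invariant. Every $b$ has such a parent, and that parent is adjacent to no vertex of $E$. So the edges from $B$ to $E$ are invariant. By the last two requirements, $\mathcal R1$ then applies to all edges out of vertices of $E$. ∎

### 3.2 An $\mathcal I$-map of small dimension

We obtain a cheap $\mathcal I$-map by marginalizing $B$ and then restoring its vertices at the end of the order.

**Lemma 3.2.** *The guarded graph has a MAG $\mathcal I$-map $\mathcal M_0$ such that:*

*(i) each district is a singleton, a pair $\{x_\gamma,y_\gamma\}$, or a subset of $E$;*

*(ii) the ancestral relations within $E$ are those of $\mathcal G$;*

*(iii) $|\mathcal S(\mathcal M_0)\setminus\mathcal S(\mathcal G)|<q$.*

*In particular, fewer than $q$ adjacencies of $\mathcal M_0$ are absent from $\mathcal G$.*

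*Proof.* Let $\mathcal D$ consist of a complete DAG on $V\setminus B$, followed by the vertices of $B$ in any order, each having all earlier core vertices as its parents. In $\mathcal G^a$ no vertex of $B$ is adjacent to a vertex of $P$, so $B\perp P\mid V\setminus(B\cup P)$ in $\mathcal G$. By weak union and decomposition, the ordered local Markov statements of $\mathcal D$ hold in $\mathcal G$. Hence $\mathcal D$ is an $\mathcal I$-map. By Lemma 2.3, so is
$$\mathcal M_0=\mathcal D[\mathrm{mag}(\mathcal G(V\setminus B))].$$
It is a MAG by (F5), since it arises from a MAG by successively adding childless vertices that have no bidirected edges. Parts (i) and (ii) follow from (F1) and (F2).

Let $\gamma=(b,e)$. In $\mathcal G^a$, all neighbours of $x_\gamma$ and of each $p\in P_\gamma$ lie in $P_\gamma\cup\{x_\gamma,y_\gamma,e\}$. In addition, $p$ is marginally separated from $e$, from $x_\gamma$ and from the rest of $P_\gamma$. Therefore, in $\mathcal M_0$, the only edge at $p$ is $p\to y_\gamma$, and the only parent of $x_\gamma$ is $e$. The parents of $y_\gamma$ are again $P_\gamma$, because it has no other proper ancestors.

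It follows that the head–tail pairs involving a vertex of $P$ are the same in $\mathcal M_0$ and $\mathcal G$. So every set in $\mathcal S(\mathcal M_0)\setminus\mathcal S(\mathcal G)$ is a nonempty set of core vertices, which gives (iii). The last claim holds because the two-element members of the parametrizing set of a MAG are its adjacent pairs. ∎

### 3.3 Forcing a false arrowhead

**Lemma 3.3.** *Let $\mathcal M$ be a MAG $\mathcal I$-map of the guarded graph, with fewer than $q$ adjacencies that are absent from $\mathcal G$. Suppose that for every directed core edge $u\to v$ of $\mathcal G$, the corresponding edge of $\mathcal M$ has no invariant arrowhead at $u$. Then $b\leftrightarrow b'$ in $\mathcal M$ whenever neither of $R(b),R(b')$ contains the other.*

*Proof.* By (F3), $\mathcal M$ has all adjacencies of $\mathcal G$. By symmetry it is enough to exclude $b\to b'$. Suppose this edge is present. Choose $e\in R(b')\setminus R(b)$ and let $\gamma=(b,e)$.

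Some $p\in P_\gamma$ is not adjacent to $x_\gamma$ in $\mathcal M$, since otherwise there would be $q$ new adjacencies. So $p\perp x_\gamma\mid Z$ holds in $\mathcal M$ for some $Z$. Now consider a sequence
$$y_\gamma\to b\to b'\to\cdots\to e\to x_\gamma$$
in which every edge except $b\to b'$ is a core edge of $\mathcal G$. Each edge of the sequence occurs in some MAG equivalent to $\mathcal M$.

Work backwards from $e$, adding the vertices of the sequence to $Z$ one at a time. In some MAG equivalent to $\mathcal M$, the vertex being added is a parent of a vertex already in the statement. By (1), the enlarged statement remains in $\mathcal I(\mathcal M)$.

We end with $p\perp x_\gamma\mid Z'$, where $y_\gamma\in Z'$. This fails in $\mathcal G$ because of the path $p\to y_\gamma\leftrightarrow x_\gamma$, a contradiction. ∎

**Theorem 3.4.** *Let $k\ge2$. Let $\mathfrak C$ be either the class of MAGs with head size at most $k$, or the class of MAGs whose districts have at most $k$ vertices. There is a MAG $\mathcal G$ with the following property, for both Gaussian and binary dimension. For every $\mathcal I$-map $\mathcal M$ of $\mathcal G$ of least dimension in $\mathfrak C$, the PAG of $\mathcal G$ has an edge $u\to v$ on which the PAG of $\mathcal M$ has an arrowhead at $u$.*

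*Proof.* For head size, put $r=k+1$. Let $E$ consist of two directed paths
$$e_1\to e_2\to\cdots\to e_r,\qquad f_r\to f_{r-1}\to\cdots\to f_1,$$
and let $B=\{b_1,\dots,b_r\}$, where $b_i$ has children $e_i$ and $f_i$. No two of the sets
$$R(b_i)=\{e_j:j\ge i\}\cup\{f_j:j\le i\}$$
are nested. A head contains at most one vertex from each path, so $\mathcal M_0$ has head size at most two.

For district size, let $E=\{e,f\}$ have no edges. Let $B$ consist of $k$ vertices whose only child is $e$ and $k$ vertices whose only child is $f$. Then the districts of $\mathcal M_0$ have at most two vertices.

In each case the three requirements hold. Let $\mathcal G$ be the guarded graph, so that $\mathcal M_0\in\mathfrak C$. An optimum $\mathcal M$ has dimension at most that of $\mathcal M_0$. By (F3) and Lemma 3.2, under either dimension it has fewer than $q$ adjacencies absent from $\mathcal G$.

Suppose the conclusion fails for $\mathcal M$. By Lemma 3.1, the hypothesis of Lemma 3.3 then holds. In the first case $B$ is a bidirected clique of $\mathcal M$, and hence a head of size $k+1$. In the second case $B$ lies in one district, which has at least $2k$ vertices. Both contradict $\mathcal M\in\mathfrak C$. ∎

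So the distribution identifies $u$ as a cause of $v$, while the optimum asserts that $u$ is not a cause of $v$. No rule for breaking ties avoids this.

## 4 Completing the true graph

In this section $\mathcal M$ and $\mathcal G$ are any ADMGs on $V$ with $\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal G)$. Our aim is to shrink the heads of $\mathcal G$ by adding edges, while keeping this inclusion.

We write $\bar A=\mathrm{an}_{\mathcal G}(A)$. For a vertex $v$ and a set $A$, let $\mathrm{first}(v,A)$ be the set of $y\in A$ such that $\mathcal G$ has a directed path from $v$ to $y$ whose only vertex in $A$ is $y$. Paths of length zero are allowed. This set is nonempty exactly when $v\in\bar A$, and it equals $\{v\}$ when $v\in A$.

### 4.1 Admissible joins

**Definition 4.1.** A *join* adds an edge $u\to v$ between two distinct vertices of a head of $\mathcal G$. It is *admissible* if, for every $\mathcal M$-ancestral set $A$ with $v\in\bar A$, at least one of the following holds:

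(a) $u$ and $v$ lie in the same district of $\mathcal G_{\bar A}$;

(b) $\mathrm{first}(u,A)\cap\mathrm{first}(v,A)\ne\emptyset$.

We call $\mathcal G$ *saturated* for $\mathcal M$ if it has no admissible join.

**Lemma 4.1.** *An admissible join gives an ADMG $\mathcal G'$ with $\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal G')$. Moreover, $\mathrm{an}_{\mathcal G'}(A)=\bar A$ for every $\mathcal M$-ancestral set $A$.*

*Proof.* Neither of $u,v$ is an ancestor of the other, so the edge is new and creates no directed cycle. Both (a) and (b) imply $u\in\bar A$, so $\bar A$ remains ancestral. This gives the second claim.

By Lemma 2.1, it remains to consider a statement $X\perp Y\mid Z$ of $\mathcal I(\mathcal M)$ for which $A=X\cup Y\cup Z$ is $\mathcal M$-ancestral. We know that $Z$ separates $X$ from $Y$ in $(\mathcal G_{\bar A})^a$. If $v\notin\bar A$, or if (a) holds, the join does not change this augmented graph.

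Otherwise take $y\in\mathrm{first}(u,A)\cap\mathrm{first}(v,A)$. Then $y\ne u,v$, since neither of $u,v$ is an ancestor of the other. Remove $y$ from the two directed paths. What remains of them avoids $A$ and ends in parents of $y$, which are equal or adjacent in $(\mathcal G_{\bar A})^a$. So this augmented graph has a path from $u$ to $v$ that avoids $A$.

Every new edge of the augmented graph joins $u$ to $v$ or to an old neighbour of $v$. It can therefore be bypassed along that path, and $Z$ still separates $X$ from $Y$. ∎

### 4.2 Heads of a saturated graph

Call a vertex of a set $T$ *$\mathcal M$-minimal* in $T$ if it has no proper $\mathcal M$-ancestor in $T$. The next lemma turns connections in $\mathcal G$ into districts of $\mathcal M$.

**Lemma 4.2.** *Let $y,z$ be distinct $\mathcal M$-minimal vertices of $T$, and let $A=\mathrm{an}_{\mathcal M}(\{y,z\})$. If $(\mathcal G_{\bar A})^a$ has a path from $y$ to $z$ inside $T$, then $y$ and $z$ lie in one district of $\mathcal M$.*

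*Proof.* We have $A\cap T=\{y,z\}$. By (1), $A\setminus\{y,z\}$ does not separate $y$ from $z$ in $\mathcal G$, so it does not do so in $\mathcal M$ either. Hence $y,z\in D\cup\mathrm{pa}_{\mathcal M}(D)$ for some district $D$ of $\mathcal M_A$. Neither vertex has a child in $\mathcal M_A$, so both belong to $D$. ∎

Write $u\sim v$ if $\{u,v\}$ is a head of $\mathcal G$ of size two. Note that $u$ and $v$ then lie in one district of $\mathcal G_{\bar A}$ whenever both belong to $\bar A$.

**Lemma 4.3.** *Every head $H$ of $\mathcal G$ lies in one connected component of $\sim$.*

*Proof.* Write $a\approx b$ if $a$ and $b$ lie in one district of $\mathcal G_{\mathrm{an}(\{a,b\})}$. Any distinct $u,v\in H$ are joined by a sequence in $\mathrm{an}_{\mathcal G}(H)$ whose consecutive terms are related by $\approx$. Take a shortest such sequence.

Suppose a term $a$ is an ancestor of a neighbouring term $b$. Then $a\ne u,v$, because vertices of $H$ have no proper descendants in $\mathrm{an}_{\mathcal G}(H)$. Let $c$ be the other neighbour of $a$. The set $\mathrm{an}(\{b,c\})$ contains both $\mathrm{an}(\{a,b\})$ and $\mathrm{an}(\{a,c\})$. Hence $b\approx c$, and the sequence could be shortened. So all consecutive pairs are heads. ∎

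Let $\mathrm{ent}(v)$ be the set of $\mathcal M$-minimal vertices of $\mathrm{de}_{\mathcal G}(v)$. For an $\mathcal M$-ancestral set $A$, we have $v\in\bar A$ if and only if $A$ meets $\mathrm{ent}(v)$.

**Proposition 4.4.** *Let $\mathcal G$ be saturated for $\mathcal M$, and let $H$ be a head of $\mathcal G$. There is a district $C$ of $\mathcal M$ such that:*

*(i) $\mathrm{ent}(v)\subseteq C$ for every $v\in H$;*

*(ii) the sets $\mathrm{first}(v,C)$ for $v\in H$ are nonempty, and $\mathrm{first}(v,C)\not\subseteq\mathrm{first}(u,C)$ for distinct $u,v\in H$.*

*Proof.* Let $K$ be the component of $\sim$ that contains $H$. Saturation gives the following property.

> (∗) If $u\sim v$, then some $\mathcal M$-ancestral set $A$ has $v\in\bar A$ and $u\notin\bar A$.

Indeed, otherwise (a) would hold whenever $v\in\bar A$, and the join $u\to v$ would be admissible.

**Step 1: the sets $\mathrm{ent}(v)$, for $v\in K$, all lie in one district $C$ of $\mathcal M$.**

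First let $y,z$ be distinct members of one set $\mathrm{ent}(v)$. Directed paths from $v$ to $y$ and to $z$ connect them inside $T=\mathrm{de}_{\mathcal G}(v)$. By Lemma 4.2 they share a district.

Now let $u\sim v$. By (∗) there is $z\in\mathrm{ent}(v)$ such that $\mathrm{an}_{\mathcal M}(z)$ avoids $\mathrm{de}_{\mathcal G}(u)$. Symmetrically, there is $y\in\mathrm{ent}(u)$ such that $\mathrm{an}_{\mathcal M}(y)$ avoids $\mathrm{de}_{\mathcal G}(v)$. So $y$ and $z$ are distinct $\mathcal M$-minimal vertices of $T=\mathrm{de}_{\mathcal G}(u)\cup\mathrm{de}_{\mathcal G}(v)$.

In the augmented graph of Lemma 4.2, the vertices $u$ and $v$ are adjacent. This edge, together with directed paths from $u$ to $y$ and from $v$ to $z$, connects $y$ to $z$ inside $T$. Hence $y$ and $z$ share a district. Since $K$ is connected, this proves Step 1, and with it (i) and the nonemptiness in (ii).

**Step 2: if $A$ is $\mathcal M$-ancestral and $K\not\subseteq\bar A$, then $\mathrm{first}(v,A)\subseteq C$ for all $v\in K$.**

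Suppose not. Over all such $A$ and $v$, choose a shortest directed path $\rho$ in $\mathcal G$ from $v$ to a vertex $y\in A\setminus C$ that meets $A$ only at $y$. Shrinking $A$, we may assume that $A=\mathrm{an}_{\mathcal M}(y)$.

Since $v\in\bar A$ and $K$ is connected, there is a sequence
$$v=v_0\sim v_1\sim\cdots\sim v_j\sim x,\qquad v_0,\dots,v_j\in\bar A,\quad x\notin\bar A.$$
By (∗), some $\mathcal M$-ancestral set $A'$ has $x\in\bar{A'}$ and $v_j\notin\bar{A'}$. Then $y\notin A'$, since otherwise $A\subseteq A'$.

Let $T$ consist of $\mathrm{de}_{\mathcal G}(x)$ and the vertices of $\rho$. We have $A\cap T=\{y\}$, so $y$ is $\mathcal M$-minimal in $T$. The ancestral set $A'$ meets $T$, so it contains an $\mathcal M$-minimal vertex $z$ of $T$, and $z\ne y$. Put $A''=\mathrm{an}_{\mathcal M}(\{y,z\})$. There are two cases.

* Suppose $z\in\mathrm{de}_{\mathcal G}(x)$. Then $z\in\mathrm{ent}(x)\subseteq C$. All of $v_0,\dots,v_j,x$ belong to $\bar{A''}$, so $v$ and $x$ are adjacent in $(\mathcal G_{\bar{A''}})^a$. This edge, the path $\rho$ and a directed path from $x$ to $z$ connect $y$ to $z$ inside $T$. Lemma 4.2 gives $y\in C$, a contradiction.
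* Suppose $z\notin\mathrm{de}_{\mathcal G}(x)$, so that $z$ lies on $\rho$. Applying Lemma 4.2 to the part of $\rho$ from $z$ to $y$ shows that $z\notin C$. The set $\mathrm{an}_{\mathcal M}(z)$ meets $T$ only at $z$. So $x$ is not a $\mathcal G$-ancestor of this set, and the part of $\rho$ from $v$ to $z$ is a shorter counterexample. This is again a contradiction.

**Step 3: no containment occurs in (ii).**

Suppose $\mathrm{first}(v,C)\subseteq\mathrm{first}(u,C)$ for distinct $u,v\in H$. We show that the join $u\to v$ is admissible. Let $A$ be $\mathcal M$-ancestral with $v\in\bar A$. If $K\subseteq\bar A$, then (a) holds.

Otherwise, take a directed path $\rho$ from $v$ that meets $A$ only at its last vertex $y$. By Step 2, $y\in C$. Let $f$ be the first vertex of $\rho$ in $C$. Then $f\in\mathrm{first}(v,C)\subseteq\mathrm{first}(u,C)$, so some directed path $\tau$ from $u$ meets $C$ only at its last vertex $f$.

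The path $\tau$ cannot meet $A$ before $f$, because its first vertex in $A$ belongs to $C$ by Step 2. Following $\tau$ and then the rest of $\rho$ shows that $y\in\mathrm{first}(u,A)$. So (b) holds. The join is admissible, which contradicts saturation. ∎

### 4.3 Bounding the head size

**Theorem 4.5.** *Let $\mathcal M$ be an $\mathcal I$-map of an ADMG $\mathcal G$, and suppose the districts of $\mathcal M$ have at most $m$ vertices. Then a sequence of joins turns $\mathcal G$ into an ADMG $\mathcal G'$ with head size at most $s(m)$ and*
$$\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G).$$
*For every $m$ the bound $s(m)$ is best possible, even if $\mathcal G'$ may be any ADMG that is Markov equivalent to a supergraph of $\mathcal G$.*

*Proof.* Make admissible joins until none remains. By Lemma 4.1 the first inclusion is preserved. The second holds because adding edges cannot create a separation. By Proposition 4.4, the vertices of any head of $\mathcal G'$ index pairwise non-nested subsets of a set with at most $m$ elements. By Sperner's theorem (Sperner, 1928), there are at most $s(m)$ such subsets.

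Sharpness is trivial for $m=1$. For $m\ge2$, take the guarded graph in which $E$ has $m$ vertices and no edges, and the child sets of the vertices of $B$ run through all $\lfloor m/2\rfloor$-subsets of $E$. The districts of its $\mathcal I$-map $\mathcal M_0$ have at most $m$ vertices.

Let $\mathcal G'$ be equivalent to a supergraph of $\mathcal G$, with $\mathcal I(\mathcal M_0)\subseteq\mathcal I(\mathcal G')$. Then $\mathrm{mag}(\mathcal G')$ is sound, and by (F3) its skeleton lies within that of $\mathcal M_0$. By Proposition 2.2 and Lemma 3.3, $B$ is a bidirected clique in $\mathrm{mag}(\mathcal G')$. By (F1), $B$ is a head of $\mathcal G'$, and it has size $s(m)$. ∎

**Remark.** No bound in terms of the head size of $\mathcal M$ is possible. In the two-path construction of Theorem 3.4, $\mathcal M_0$ has head size two, while the same argument forces a head of size $r$ in $\mathcal G'$.

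## 5 Conditions for soundness

A *block* of $\mathcal M$ is a strongly connected component of the directed graph obtained by replacing each bidirected edge with two opposite directed edges. Each block is a union of districts. The blocks can be listed so that every initial union is ancestral. If the districts can be listed in this way, then the blocks are exactly the districts.

**Theorem 5.1.** *Let $\mathcal M$ be $k$-minimal for an ADMG $\mathcal G$. Let $m$ and $\ell$ be the sizes of the largest district and the largest block of $\mathcal M$. If*
$$\min\{\,s(m),\ m+\ell-1\,\}\le k,$$
*then $\mathcal M$ is sound for $\mathcal G$.*

*Proof.* Suppose first that $s(m)\le k$, and take $\mathcal G'$ from Theorem 4.5. By (F1), $\mathrm{mag}(\mathcal G')$ has head size at most $k$. Minimality gives $\mathcal I(\mathcal M)=\mathcal I(\mathcal G')$, so $\mathcal M$ is sound.

Now suppose that $m+\ell-1\le k$. List the blocks as $U_1,\dots,U_r$ so that each $W_t=U_1\cup\dots\cup U_t$ is $\mathcal M$-ancestral. We show by induction that $\mathcal M_{W_t}$ is equivalent to an ADMG $\mathcal N_t\supseteq\mathcal G(W_t)$. The case $t=0$ is trivial, and the case $t=r$ is the theorem.

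Assume the claim for $t$. Applying (F1) and (F4) to $\mathcal N_t$ gives a MAG $\mathcal L$ on $W_t$ with three properties:

* it is equivalent to $\mathcal M_{W_t}$;
* it has every ancestral relation of $\mathcal G$ within $W_t$;
* its bidirected edges are invariant, so they all occur in $\mathcal M$.

Put $\mathcal M'=\mathcal M_{W_{t+1}}[\mathcal L]$. Its districts have at most $m$ vertices. By Lemma 2.3 it is equivalent to $\mathcal M_{W_{t+1}}$, so it is an $\mathcal I$-map of $\mathcal G(W_{t+1})$. Let $\mathcal N_{t+1}$ be obtained from $\mathcal G(W_{t+1})$ by making admissible joins until it is saturated for $\mathcal M'$.

We bound the heads of $\mathcal N_{t+1}$. Let $H$ be a head, and let $C$ be the district of $\mathcal M'$ given by Proposition 4.4. Take $v\in H\cap W_t$, and consider the $\mathcal M'$-ancestral set
$$A=\mathrm{an}_{\mathcal M'}(v)\setminus\{v\}=\mathrm{an}_{\mathcal L}(v)\setminus\{v\}.$$
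By the second property of $\mathcal L$, we have $v\notin\mathrm{an}_{\mathcal G}(A)$. Admissible joins do not change the ancestors of $A$, so $v\notin\mathrm{an}_{\mathcal N_{t+1}}(A)$ either. This says that $v\in\mathrm{ent}(v)$, and hence $v\in C$.

Thus $H\subseteq C\cup U_{t+1}$. Since $\mathrm{first}(c,C)=\{c\}$ for $c\in C$, Proposition 4.4(ii) shows that $H$ cannot properly contain $C$. It follows that $|H|\le m+\ell-1\le k$.

By Lemma 2.3, $\mathcal M[\mathcal N_{t+1}]$ has head size at most $k$, and
$$\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal M[\mathcal N_{t+1}])\subseteq\mathcal I(\mathcal G).$$
By (F1) and minimality, the first inclusion is an equality. The set $W_{t+1}$ is ancestral in both graphs, so $\mathcal N_{t+1}$ is equivalent to $\mathcal M_{W_{t+1}}$. This completes the induction. ∎

The numbers $m$ and $\ell$ depend only on the output and can be computed in linear time. Nothing is assumed about the heads, districts or degrees of the true diagram. Soundness is a property of the equivalence class, so it is enough that one MAG in the class meets the condition.

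Example 3.1 has $m=k+1$ and $\ell=k+3$. Combining it with Theorem 5.1, and using $s(m)\le2^{m-1}$ and $m\le\ell$, gives the following bounds.

**Corollary 5.2.** *Let $k\ge2$. Let $\mu(k)$ be the largest $m$ such that every $k$-minimal $\mathcal I$-map with districts of size at most $m$ is sound, and define $\lambda(k)$ in the same way for blocks. Then $\mu(2)=2$ and $\mu(3)=3$. In general,*
$$\lfloor\log_2k\rfloor+1\le\mu(k)\le k,\qquad\lfloor(k+1)/2\rfloor\le\lambda(k)\le k+2 .$$

## 6 Conclusion and future work

For any bound $k\ge2$ on head size or district size, every optimum of a consistent score can deny an identifiable causal edge. Under a bound on head size, an optimum with small enough districts or blocks is nevertheless sound, whatever the true diagram is.

Three questions remain. First, although $s(m)$ is exact in Theorem 4.5, we have not determined $\mu(k)$ for $k\ge4$, and we do not know whether it grows logarithmically or linearly. Second, our guarantees assume faithfulness and apply to $k$-minimal $\mathcal I$-maps, which include all large-sample global optima. We have not shown that a greedy search reaches such a graph when $k\ge2$. Third, when the output has one large district, it would be useful to know which of its individual edge marks can still be trusted.
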